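\documentclass[10pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{hoeffding}{Hoeffding's lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\def\ci{\perp\!\!\!\perp}

\title{A short proof of the welfare regret bound\\ for stochastic treatment choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitagawa, Lopez and Rowley estimate a stochastic treatment assignment rule by minimising a PAC-Bayes bound over von Mises-Fisher distributions on linear rules.
For an externally valid, unconfounded experiment with bounded outcomes and strict overlap, and under a uniform prior and a margin assumption, they show that welfare regret is at most of order $\ln(n)/\sqrt{n}$ with high probability.
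We give a one-page proof of this theorem from Hoeffding's lemma and the inequalities of Jensen and Markov.
It uses no Bessel functions, no moment formulae for the von Mises-Fisher family and no binomial sums.
For the same estimator and under the same assumptions, the proof delivers a smaller constant and the faster rate $\sqrt{\ln(n)/n}$.
\end{abstract}

\section{Introduction}

A social planner who learns from an experiment whom to treat needs to know how much welfare she may lose because her sample is finite.
\citet[henceforth KLR]{KLR} studies this loss for a planner who randomises.
The planner starts from a uniform prior over linear eligibility scores.
She then selects the von Mises-Fisher distribution that minimises empirical welfare risk plus a penalty for divergence from the prior, and she draws each individual's assignment rule from it.
The main theorem of KLR (its Theorem 3) concerns an experiment with bounded outcomes and strict overlap whose covariates satisfy a margin assumption.
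It states that, with high probability, the welfare regret of the procedure is at most a constant multiple of $\ln(n)/\sqrt{n}$.

The original proof has three parts.
First, a PAC-Bayes inequality is obtained by comparing bounded losses with Bernoulli variables, bounding a binomial sum by a theorem of \citet{Maurer} that rests on Stirling's formula, and applying Pinsker's inequality.
Second, another PAC-Bayes inequality, with a tuning parameter of its own, is derived for the opposite direction and joined to the first by a union bound.
Third, the spread of a von Mises-Fisher distribution and its divergence from the prior are expressed through modified Bessel functions, and each is bounded by the estimates of \citet{Amos} and \citet{KR}.
We ask \textit{how little of this does the theorem need?}

This paper gives a proof in which each part is replaced or removed.
The main observation concerns the third part.
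A von Mises-Fisher distribution is the prior tilted by squared distance from the mean direction.
Its divergence and its (scaled) spread therefore \textit{add up} to minus the logarithm of its normalising constant.
Both are non-negative, so a crude lower bound on that constant controls the two at once, and one change of variable supplies such a bound.
For the first part, we integrate Hoeffding's lemma over the unit interval, which produces exactly the penalty that defines the estimator.
The resulting inequality is two-sided, and so the second part is not needed.

The estimator and the assumptions are those of KLR, and we use none of its results.
Our bound holds for $n\geq4$ and is of order $\sqrt{\ln(n)/n}$.
On the original range $n\geq8$, it implies the original bound with a smaller constant.
We number our three theorems to match those of KLR.
Theorem~\ref{T2}, the optimal updating formula, is included because it too has a short proof; the regret bound does not depend upon it.

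\subsection{Literature review}

The regret analysis of statistical treatment rules goes back to \citet{Manski}, and \citet{KT} develops it for constrained classes such as linear eligibility scores.
The closest antecedent of KLR is \citet{ARC}, which treats Gaussian variational approximations in linear classification under essentially the same margin assumption.
From these last two papers we retain the plan of comparing the estimator with a member of the variational family that is centred on the best rule.
We know of no earlier proof of the regret theorem other than that of KLR.

The inequality in Theorem~\ref{T1} is not new.
Its form is due to \citet{McA99,McA03}, and for $n\geq8$ it follows, with these constants, from \citet{Maurer} and Pinsker's inequality; see also \citet{Begin}.
The change of measure with which our proof ends is standard \citep{Seeger,Maurer}.
Short proofs of versions with a larger penalty are known \citep[Appendix B]{Audibert}.
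We want the exact penalty because the criterion that the planner minimises is then itself an upper bound on her risk.
We obtain it by the method of mixtures \citep{RS}, bounding the mixture from below by shrinking its domain towards the best point, as \citet{BK} does for universal portfolios.
The betting derivation of PAC-Bayes inequalities in \citet{Jang} is similar in spirit, but calls upon the regret guarantee of a betting algorithm.

The identity that links expected loss, divergence and the normalising constant of a Gibbs distribution is also standard, as is bounding that constant by the prior mass of a small ball \citep{Catoni,Alquier}.
For variational approximations, prior mass alone is generally not enough \citep{AR}.
Our point is that it is enough here, because the relevant Gibbs distribution belongs to the variational family.
The comparison of sines by which we bound this mass is the spherical case of the Bishop-Gromov volume comparison.
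Finally, our proof of Theorem~\ref{T2} linearises a square root in the manner of \citet{Thiemann}; see also \citet[\S3.2]{Alquier}.

\section{Model and Setup}

\subsection{Notation and assumptions}

The planner observes $n$ independent copies of $(Y,D,X)$.
Here, $D\in\{0,1\}$ is treatment, $X\in\mathbb{R}^{m-1}$ is a vector of covariates with $m\geq2$, and $Y=DY_1+(1-D)Y_0$ is the realised one of two potential outcomes.
We write $P$ for the law of $(Y_1,Y_0,D,X)$ and $P^n$ for the law of the sample.
The propensity score $e(x)\equiv P(D=1\mid X=x)$ is known.
The following conditions are those of KLR.

\begin{assumption}[External validity]\label{A1}
The law of $(Y_1,Y_0,X)$ in the target population is its law under $P$.
\end{assumption}
\begin{assumption}[Unconfoundedness]\label{A2}
Under $P$, $(Y_1,Y_0)\ci D\mid X$.
\end{assumption}
\begin{assumption}[Bounded outcomes]\label{A3}
For some $0<B<\infty$, $0\leq Y\leq B$.
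\end{assumption}
\begin{assumption}[Strict overlap]\label{A4}
For some $\psi\in(0,1/2)$ and all $x$, $\psi\leq e(x)\leq1-\psi$.
\end{assumption}

A deterministic assignment rule $g$ maps covariates to $\{0,1\}$.
Its welfare risk and empirical welfare risk are
\begin{equation}
R(g)\equiv\E_P\bigl(H\cdot1(g(X)\neq D)\bigr),
\qquad
R_S(g)\equiv\frac1n\sum_{i=1}^nH_i\cdot1(g(X_i)\neq D_i),
\end{equation}
where
\begin{equation}
H\equiv\frac{\psi Y/B}{e(X)D+(1-e(X))(1-D)}\in[0,1].
\end{equation}
Under Assumptions~\ref{A1} to~\ref{A4}, the mean outcome that $g$ attains is $\E_P(Y_1+Y_0)-(B/\psi)R(g)$, so that excess risk is welfare regret up to scale.
Beyond this interpretation, we need these assumptions only for the fact that $H\in[0,1]$.

Linear Eligibility Score (LES) rules are indexed by the unit sphere $\Sph\subset\mathbb{R}^m$.
Writing $x_+\equiv(1,x^\top)^\top$, they take the form $f_\beta(x)\equiv1(x_+^\top\beta\geq0)$.
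We abbreviate $R(f_\beta)$ to $R(\beta)$.

\subsection{Distributions over policies}

Let $\mathscr{G}$ be a measurable space of assignment rules on which $(g,x)\mapsto g(x)$ is jointly measurable, and let $\mathscr{M}$ be the set of probability distributions over $\mathscr{G}$.
A planner who draws her rule from $\Pi\in\mathscr{M}$ has risk $R^\Pi\equiv\int R\dd\Pi$ and empirical risk $R_S^\Pi\equiv\int R_S\dd\Pi$.

We fix $\epsilon\in(0,1)$ and a prior $\pi_0\in\mathscr{M}$ that does not depend upon the sample.
The Kullback-Leibler divergence $\KL(\Pi\|\pi_0)$ equals $\int\ln q\dd\Pi$ if $\Pi$ has density $q$ with respect to $\pi_0$, and is infinite otherwise.
By Jensen's inequality, it is non-negative and vanishes only when its arguments coincide.
The criterion $J$ of KLR is given by
\begin{equation}\label{E:J}
L\equiv\ln\left(\frac{2\sqrt n}{\epsilon}\right),
\qquad
\pen(\Pi)\equiv\sqrt{\frac{\KL(\Pi\|\pi_0)+L}{2n}},
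\qquad
J(\Pi)\equiv R_S^\Pi+\pen(\Pi).
\end{equation}

\section{Stochastic assignment and convergence of welfare regret}

\subsection{Bounding welfare risk from both sides}

We first ask how far empirical risk can mislead the planner, in either direction.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} to~\ref{A4} hold, and let $n\geq1$.
With $P^n$-probability at least $1-\epsilon$,
\begin{equation}\label{E:PAC}
\bigl|R^\Pi-R_S^\Pi\bigr|\leq\pen(\Pi)\qquad\text{for all }\Pi\in\mathscr{M}\text{ simultaneously.}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{P:T1}.
Inequality \eqref{E:PAC} says that $J(\Pi)$ lies between $R^\Pi$ and $R^\Pi+2\,\pen(\Pi)$.
We shall use the lower limit for the estimator and the upper limit for the distribution with which it is compared.

\subsection{The optimal posterior}

If the planner may choose any distribution, the criterion leads her to an exponential tilting of the prior.

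\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} to~\ref{A4} hold.
Then $J$ attains its minimum over $\mathscr{M}$, and every minimiser $\Pi^*$ satisfies
\begin{equation}
\frac{\mathrm{d}\Pi^*}{\mathrm{d}\pi_0}(g)=\frac{\exp(-\chi R_S(g))}{\int\exp(-\chi R_S)\dd\pi_0},
\qquad\text{where }\chi=4n\cdot\pen(\Pi^*).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{P:T2}, which a reader who wants only the regret bound may skip.

\subsection{Welfare regret of the variational approximation}

From here on, $\mathscr{G}$ is the LES class and $\pi_0$ is uniform on $\Sph$.
The von Mises-Fisher distribution $\Pi_{\mu,\kappa}$ with mean direction $\mu\in\Sph$ and concentration $\kappa>0$ has density proportional to $\exp(\kappa\mu^\top\beta)$.
Since $\|\beta-\mu\|^2=2-2\mu^\top\beta$ in the Euclidean norm, we can write
\begin{equation}\label{E:VMF}
\frac{\mathrm{d}\Pi_{\mu,\kappa}}{\mathrm{d}\pi_0}(\beta)=\frac{e^{-\kappa\|\beta-\mu\|^2/2}}{Z},
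\qquad
Z\equiv\int e^{-\kappa\|\beta-\mu\|^2/2}\dd\pi_0(\beta).
\end{equation}
Let $\mathscr{V}$ be the family of these distributions.
The estimator of KLR is a minimiser $\tilde\Pi$ of $J$ over $\mathscr{V}$.\footnote{%
This is the definition in Section 3.3 of KLR, for which its theorem is stated and which its Section 4 implements.
Its Appendix A.3 at one point describes $\tilde\Pi$ as a Kullback-Leibler projection of $\Pi^*$, but the argument there relies on the definition given here.}
One inequality contains all that we need to know about $\mathscr{V}$.

\begin{lemma}\label{L1}
If $\pi_0$ is uniform on $\Sph$, then, for every $\mu\in\Sph$ and $\kappa\geq4$,
\begin{equation}\label{E:LEMMA}
\KL(\Pi_{\mu,\kappa}\|\pi_0)+\frac{\kappa}{2}\int\|\beta-\mu\|^2\dd\Pi_{\mu,\kappa}(\beta)\leq m\ln\kappa.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{P:L1}.
The last assumption of KLR converts distance on the sphere into welfare.

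\begin{assumption}[Margin assumption]\label{A5}
For some $c>0$ and all $\beta,\beta'\in\Sph$,
$P\bigl((X_+^\top\beta)(X_+^\top\beta')\leq0\bigr)\leq c\,\|\beta-\beta'\|$.
\end{assumption}

We measure regret against $\overline R\equiv\inf_{\Pi\in\mathscr{M}}R^\Pi=\inf_{\beta\in\Sph}R(\beta)$.

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1} to~\ref{A5} hold, let $\pi_0$ be uniform on $\Sph$, and let $n\geq4$.
With $P^n$-probability at least $1-\epsilon$, every minimiser $\tilde\Pi$ of $J$ over $\mathscr{V}$ satisfies
\begin{equation}\label{E:MAIN}
R^{\tilde\Pi}-\overline R\leq c\,\sqrt{\frac{2m\ln n}{n}}+\sqrt{\frac{2\bigl(m\ln n+\ln(2\sqrt n/\epsilon)\bigr)}{n}}.
\end{equation}
In particular, if $n\geq8$, then on the same event
\begin{equation}\label{E:KLR}
R^{\tilde\Pi}-\overline R\leq M\cdot\frac{\ln n}{\sqrt n},
\qquad\text{where }M\equiv c\sqrt m+\sqrt{m+1+\ln(1/\epsilon)}.
\end{equation}
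\end{theorem}

The proof is in Appendix~\ref{P:T3}.
Inequality \eqref{E:KLR} is the main theorem of KLR.
The constant that is called universal there depends upon $c$, $m$ and $\epsilon$, as ours does, and ours is smaller for all values of the three.
Indeed, the first four of the positive terms that make up the constant in Appendix A.4 of KLR sum to at least
\[
2\sqrt2\,c\sqrt m+\frac{m+3}{2}+\ln\left(\frac2\epsilon\right),
\]
whilst $\sqrt z\leq(1+z)/2$ gives $M\leq c\sqrt m+\bigl(m+2+\ln(1/\epsilon)\bigr)/2$.

For fixed $c$, $m$ and $\epsilon$, the right-hand side of \eqref{E:MAIN} is of order $\sqrt{\ln(n)/n}$.
The rate $\ln(n)/\sqrt n$, whose sharpness KLR leaves open, is therefore not sharp.
This gain could also be had by choosing the tuning parameter in the original proof differently; in our proof, that parameter never appears.

The proof uses the definition of $\tilde\Pi$ only to compare $J(\tilde\Pi)$ with the value of $J$ at one member of $\mathscr{V}$.
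Hence, the same bounds hold when $J$ is minimised over any larger family, which covers both $\Pi^*$ and the convention that admits $\kappa=0$.
If $J$ is minimised only to within a tolerance $\eta>0$, as is always possible, the bounds hold with $\eta$ added.

\section{Conclusion}

The regret guarantee of KLR follows from two facts.
The planner's criterion exceeds her risk by at most twice the penalty and never falls short of it, with high probability.
And, under a uniform prior, the divergence and the scaled spread of a von Mises-Fisher distribution with $\kappa\geq4$ sum to at most $m\ln\kappa$.
Each fact comes down to rescaling a one-dimensional integral.

\textit{Is the remaining factor of $\sqrt{\ln n}$ necessary for this estimator?}
The penalty in \eqref{E:J} is always at least $\sqrt{\ln(n)/(4n)}$, so an argument that pays the penalty in full, as ours does, cannot remove it.
We prove no lower bound on regret.

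\appendix

\section{Proofs of the theorems and the lemma}

Apart from the inequalities of Jensen and Markov, the only probabilistic inequality that we import is the following.

\begin{hoeffding}[\citealp{Hoeffding}]
If $U$ is the average of $n$ independent random variables with values in $[0,1]$ and $p=\E(U)$, then $\E\bigl(e^{t(U-p)-t^2/(8n)}\bigr)\leq1$ for every $t\in\mathbb{R}$.
\end{hoeffding}

\subsection{Proof of Theorem~\ref{T1}}\label{P:T1}

Fix $g$, and write $U=R_S(g)$ and $p=R(g)$.
For $r\in[0,1]$ and $t=4n(r-p)$, the exponent in Hoeffding's lemma equals $2n(U-p)^2-2n(U-r)^2$.
Integrating the lemma over $r$ gives
\begin{equation}\label{E:MIX}
\E_{P^n}\left(e^{2n(U-p)^2}\int_0^1e^{-2n(U-r)^2}\dd r\right)\leq1.
\end{equation}
The substitution $r=U+(s-U)/\sqrt n$ maps $s\in[0,1]$ into $[0,1]$, and so
\begin{equation}
\int_0^1e^{-2n(U-r)^2}\dd r\geq\frac1{\sqrt n}\int_0^1e^{-2(s-U)^2}\dd s\geq\frac{e^{-2/3}}{\sqrt n}\geq\frac1{2\sqrt n}.
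\end{equation}
The second step is Jensen's inequality with $\int_0^1(s-U)^2\dd s=1/3-U(1-U)\leq1/3$, and the third is $e^2\leq8$.
With $\Delta\equiv R_S-R$, inequality \eqref{E:MIX} therefore gives $\E_{P^n}\bigl(e^{2n\Delta(g)^2}\bigr)\leq2\sqrt n$ for every $g$.

Integrate this over $\pi_0$ and apply Markov's inequality.
With probability at least $1-\epsilon$, we have $\int e^{2n\Delta^2}\dd\pi_0\leq2\sqrt n/\epsilon=e^L$.
On this event, take any $\Pi$ with finite divergence and density $q$; for other $\Pi$ there is nothing to prove.
Jensen's inequality, first for the square and then for the logarithm, yields
\begin{equation}
2n\left(\int\Delta\dd\Pi\right)^2-\KL(\Pi\|\pi_0)
\leq\int\ln\left(\frac{e^{2n\Delta^2}}{q}\right)\dd\Pi
\leq\ln\int_{\{q>0\}}e^{2n\Delta^2}\dd\pi_0\leq L,
\end{equation}
which is \eqref{E:PAC}.\qed

\subsection{Proof of Theorem~\ref{T2}}\label{P:T2}

As $J(\pi_0)<\infty$, we need only consider $\Pi$ with finite divergence.
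For $\chi>0$, let $N(\chi)\equiv\int e^{-\chi R_S}\dd\pi_0\in(0,1]$, and let $\Pi_\chi$ have density $e^{-\chi R_S}/N(\chi)$.
Since $\KL(\Pi\|\Pi_\chi)=\KL(\Pi\|\pi_0)+\chi R_S^\Pi+\ln N(\chi)$,
\begin{equation}
F(\Pi,\chi)\equiv R_S^\Pi+\frac{\KL(\Pi\|\pi_0)+L}{\chi}+\frac{\chi}{8n}
=\frac{\KL(\Pi\|\Pi_\chi)}{\chi}+\frac{L-\ln N(\chi)}{\chi}+\frac{\chi}{8n}.
\end{equation}
By the first expression, $F(\Pi,\cdot)$ has minimum $J(\Pi)$, attained at $\chi=4n\cdot\pen(\Pi)$.
By the second, $F(\cdot,\chi)$ has the unique minimiser $\Pi_\chi$.
The value $F(\Pi_\chi,\chi)$ is continuous in $\chi$ and is at least $L/\chi+\chi/(8n)$, so it attains a minimum on $(0,\infty)$.
Thus $F$ has a joint minimiser, whose first component minimises $J$.
Conversely, if $\Pi^*$ minimises $J$ and $\chi=4n\cdot\pen(\Pi^*)$, then $(\Pi^*,\chi)$ minimises $F$, which forces $\Pi^*=\Pi_\chi$.\qed

\subsection{Proof of Lemma~\ref{L1}}\label{P:L1}

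Take the logarithm of the density in \eqref{E:VMF} and integrate it against $\Pi_{\mu,\kappa}$.
This shows that the left-hand side of \eqref{E:LEMMA} equals $-\ln Z$, and so it suffices to prove that $Z\geq\kappa^{-m}$.

Under $\pi_0$, the angle $\theta$ between $\beta$ and $\mu$ has a density $w(\theta)\propto\sin^{m-2}\theta$ on $[0,\pi]$, and $\|\beta-\mu\|\leq\theta$.
For $\phi\in[0,\pi]$, concavity of the sine gives $\sin(\phi/\kappa)\geq\sin(\phi)/\kappa$, whence $w(\phi/\kappa)\geq\kappa^{-(m-2)}w(\phi)$.
Keeping only $\theta\leq\pi/\kappa$ and substituting $\theta=\phi/\kappa$, we find
\begin{equation}
Z\geq\frac1\kappa\int_0^\pi e^{-\phi^2/(2\kappa)}\,w(\phi/\kappa)\dd\phi\geq\kappa^{-(m-1)}e^{-\pi^2/(2\kappa)}\geq\kappa^{-m},
\end{equation}
where the last step holds because $\pi^2/(2\kappa)\leq\pi^2/8<\ln4\leq\ln\kappa$.\qed

\subsection{Proof of Theorem~\ref{T3}}\label{P:T3}

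If $f_\beta(X)\neq f_{\beta'}(X)$, then $(X_+^\top\beta)(X_+^\top\beta')\leq0$.
Since $H\in[0,1]$, Assumption~\ref{A5} gives $|R(\beta)-R(\beta')|\leq c\,\|\beta-\beta'\|$.
In particular, $R$ attains its infimum $\overline R$ at some $\overline\beta\in\Sph$.

Let $\Pi=\Pi_{\overline\beta,n}$.
Both terms on the left-hand side of \eqref{E:LEMMA} are non-negative, so each is at most $m\ln n$.
Therefore
\begin{equation}\label{E:COMP}
\KL(\Pi\|\pi_0)\leq m\ln n,
\qquad
R^\Pi-\overline R\leq c\left(\int\|\beta-\overline\beta\|^2\dd\Pi\right)^{1/2}\leq c\,\sqrt{\frac{2m\ln n}{n}}.
\end{equation}
On the event of Theorem~\ref{T1},
\begin{equation}
R^{\tilde\Pi}\leq J(\tilde\Pi)\leq J(\Pi)\leq R^\Pi+2\,\pen(\Pi),
\end{equation}
and inserting \eqref{E:COMP} proves \eqref{E:MAIN}.

If $n\geq8$, then $\ln(2\sqrt n)\leq\ln n$ and $2\leq\ln n$.
The two numerators in \eqref{E:MAIN} are then at most $m(\ln n)^2$ and $\bigl(m+1+\ln(1/\epsilon)\bigr)(\ln n)^2$, respectively, which proves \eqref{E:KLR}.\qed

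\begin{thebibliography}{99}

\bibitem[Alquier(2024)]{Alquier}
Alquier, P. (2024): ``User-friendly introduction to PAC-Bayes bounds,'' \emph{Foundations and Trends in Machine Learning}, 17, 174--303.

\bibitem[Alquier and Ridgway(2020)]{AR}
Alquier, P. and J. Ridgway (2020): ``Concentration of tempered posteriors and of their variational approximations,'' \emph{Annals of Statistics}, 48, 1475--1497.

\bibitem[Alquier et~al.(2016)]{ARC}
Alquier, P., J. Ridgway, and N. Chopin (2016): ``On the properties of variational approximations of Gibbs posteriors,'' \emph{Journal of Machine Learning Research}, 17, 1--41.

\bibitem[Amos(1974)]{Amos}
Amos, D. E. (1974): ``Computation of modified Bessel functions and their ratios,'' \emph{Mathematics of Computation}, 28, 239--251.

\bibitem[Audibert(2010)]{Audibert}
Audibert, J.-Y. (2010): ``PAC-Bayesian aggregation and multi-armed bandits,'' arXiv:1011.3396.

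\bibitem[B\'egin et~al.(2016)]{Begin}
B\'egin, L., P. Germain, F. Laviolette, and J.-F. Roy (2016): ``PAC-Bayesian bounds based on the R\'enyi divergence,'' in \emph{Artificial Intelligence and Statistics}.

\bibitem[Blum and Kalai(1999)]{BK}
Blum, A. and A. Kalai (1999): ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, 35, 193--205.

\bibitem[Catoni(2007)]{Catoni}
Catoni, O. (2007): \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}, Institute of Mathematical Statistics.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Jang et~al.(2023)]{Jang}
Jang, K., K.-S. Jun, I. Kuzborskij, and F. Orabona (2023): ``Tighter PAC-Bayes bounds through coin-betting,'' in \emph{Conference on Learning Theory}; arXiv:2302.05829.

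\bibitem[Kitagawa et~al.(2022)]{KLR}
Kitagawa, T., H. Lopez, and J. Rowley (2022): ``Stochastic treatment choice with empirical welfare updating,'' arXiv:2211.01537.

\bibitem[Kitagawa and Rowley(2022)]{KR}
Kitagawa, T. and J. Rowley (2022): ``von Mises-Fisher distributions and their statistical divergence,'' arXiv:2202.05192.

\bibitem[Kitagawa and Tetenov(2018)]{KT}
Kitagawa, T. and A. Tetenov (2018): ``Who should be treated? Empirical welfare maximization methods for treatment choice,'' \emph{Econometrica}, 86, 591--616.

\bibitem[Manski(2004)]{Manski}
Manski, C. F. (2004): ``Statistical treatment rules for heterogeneous populations,'' \emph{Econometrica}, 72, 1221--1246.

\bibitem[Maurer(2004)]{Maurer}
Maurer, A. (2004): ``A note on the PAC Bayesian theorem,'' arXiv:cs/0411099.

\bibitem[McAllester(1999)]{McA99}
McAllester, D. A. (1999): ``PAC-Bayesian model averaging,'' in \emph{Conference on Computational Learning Theory}.

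\bibitem[McAllester(2003)]{McA03}
McAllester, D. A. (2003): ``PAC-Bayesian stochastic model selection,'' \emph{Machine Learning}, 51, 5--21.

\bibitem[Robbins and Siegmund(1970)]{RS}
Robbins, H. and D. Siegmund (1970): ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{Annals of Mathematical Statistics}, 41, 1410--1429.

\bibitem[Seeger(2002)]{Seeger}
Seeger, M. (2002): ``PAC-Bayesian generalisation error bounds for Gaussian process classification,'' \emph{Journal of Machine Learning Research}, 3, 233--269.

\bibitem[Thiemann et~al.(2017)]{Thiemann}
Thiemann, N., C. Igel, O. Wintenberger, and Y. Seldin (2017): ``A strongly quasiconvex PAC-Bayesian bound,'' in \emph{Algorithmic Learning Theory}.

\end{thebibliography}

\end{document}
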